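# MINORS, OPENNESS AND LIMITS OF DIRECTIONAL PARETO MINIMA

Claude

*Autonomous unpublished manuscript*

**Abstract:** We work in finite dimensions, with Lipschitz maps and with set-valued maps whose graphs have a Lipschitz parametrization. We prove that Clarke's multiplier equation is the first member of a family: one convex combination of limiting Jacobians annihilates every minor containing the row defined by the multiplier. For a given multiplier, no further continuous moment equation can be added. This yields optimality conditions and an openness test for convex cones of directions. Next, we show that if the vectors of maximal minors of the limiting Jacobians lie in an open half-space through the origin, then a Lipschitz system, possibly underdetermined, remains solvable under small continuous perturbations and has fibers of the expected dimension. We impose this condition on the part of the objective orthogonal to the ordering cone. For a solid convex cone of directions, we then prove that limits of directional Pareto minima of uniformly convergent approximations, taken on a common neighborhood, are critical points. An example shows that the condition cannot be replaced by metric regularity.

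**Key words:** *set-valued optimization, directional efficiency, generalized Jacobian, null Lagrangians, openness, coherent orientation*

**Mathematics Subject Classification:** *49J52, 49J53, 90C29, 90C46*

## 1 Introduction and Preliminaries

Directional Pareto efficiency [3] compares a point only with the competitors that can be reached along prescribed directions. Its optimality conditions are tied to directional regularity [8], for which coderivative characterizations [7] and perturbation theorems of Milyutin type [10] are available. Extending [9], Maxim [17] studied limits of directional minima of perturbations $F+G_j$ and showed that they are critical points of $F$. Two questions remain. First, criticality is expressed through the Mordukhovich coderivative: what does it say about the ordinary derivatives of the data, which are often all one can compute? Second, the Lipschitz moduli of the $G_j$ must tend to zero, which excludes the smoothing of a kink: when is uniform convergence enough?

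There are two classical answers to the first question. One takes the convex hull of the limiting Jacobians, as in Clarke's multiplier rule [4] and Pourciau's open mapping theorem [19]. Warga's derivative containers [24] refine this by using smooth approximations. The other answer concerns square systems, where determinants of one sign, bounded away from zero, imply openness. This is the coherent orientation theorem for piecewise affine maps [22], and for Lipschitz maps it is due to Reshetnyak [20] and to Martio and Väisälä [15]. For the graphically Lipschitzian maps of [21], limiting Jacobians also give an inner estimate of the coderivative [13]. We show that the two classical answers correspond to the smallest and the largest minors in a single rule, and that the largest minors also answer the second question.

The paper has two main sections. In Section 2 we prove the rule (Theorem 2.3) and its completeness (Theorem 2.4), and derive optimality conditions and an openness test. In an example where the smallest and the largest minors give no information, the intermediate ones give the exact rate of openness. In Section 3 we extend the coherent orientation theorem to underdetermined Lipschitz systems (Theorem 3.2) and deduce a limit theorem under uniform convergence (Theorem 3.5).

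To our knowledge these four theorems are new, but their tools are classical. Minors are the null Lagrangians of the calculus of variations [2, 6]. Integrating a Jacobian over a sublevel set is a familiar device in geometric function theory (see [23]), and testing against a constant form is the idea behind calibrations [14].

Throughout, $X=\mathbb R^n$ and $Y=\mathbb R^m$ are Euclidean spaces, identified with their duals. We write $B(x,r)$ for an open ball, $S_X$ for the unit sphere, $\operatorname{ri}$ for the relative interior, $|E|$ for Lebesgue measure and $\mathcal H^d$ for Hausdorff measure. For a set $E$, we put $E^+=\{v\mid\langle v,e\rangle\ge0\ \forall e\in E\}$.

The Fréchet and limiting normal cones are denoted by $\widehat N$ and $N$. For $F:X\rightrightarrows Y$, the relation $x^*\in D^*F(\bar x,\bar y)(y^*)$ means that $(x^*,-y^*)\in N(\operatorname{Gr}F,(\bar x,\bar y))$. For a Lipschitz map $\Phi$, the compact set $\partial_B\Phi(\bar w)$ consists of all limits of Jacobians $D\Phi(w_j)$ with $w_j\to\bar w$. Its convex hull is Clarke's generalized Jacobian.

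The ordering cone $K\subset Y$ is closed and convex and is not a subspace. Its interior may be empty. The set $L\subset S_X$ is nonempty and closed, and $C:=\operatorname{cone}L$ is assumed convex.

**Definition 1.1.** Let $(\bar x,\bar y)\in\operatorname{Gr}F$.

(i) ([3]) The point $(\bar x,\bar y)$ is a *local directional Pareto minimum* of $F$ on a set $\Omega\ni\bar x$ if, for some neighborhood $U$ of $\bar x$,
$$[F(U\cap\Omega\cap(\bar x+C))-\bar y]\cap(-K)\subset K.\tag{1.1}$$

(ii) It is *critical* if $x^*\in D^*F(\bar x,\bar y)(y^*)$ for some nonzero pair $(x^*,y^*)\in L^+\times K^+$.

We use two facts from [18] about locally closed sets and graphs in finite dimensions.

**(A)** *Extremal principle* [18, Theorem 2.8]. Suppose that finitely many sets have a common point, and that arbitrarily small translations make their intersection with a fixed neighborhood of that point empty. Then they have limiting normals at that point, not all zero, whose sum is zero.

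**(B)** *Coderivative criteria* [18, Theorems 1.44 and 4.18]. If $S$ is Lipschitz-like with modulus $\beta$ around a point of its graph, then $x^*\in D^*S(y^*)$ at that point implies $\|x^*\|\le\beta\|y^*\|$. A map $S$ is linearly open (equivalently, metrically regular) around a point if and only if $0\in D^*S(y^*)$ implies $y^*=0$. The supremum of its rates of openness is $\inf\{\|x^*\|\mid x^*\in D^*S(y^*),\ \|y^*\|=1\}$.

Finally, $\Phi^\#\alpha$ denotes the pullback of a differential form, defined almost everywhere when $\Phi$ is Lipschitz.

**Lemma 1.2.** *Let $V\subset\mathbb R^p$ be open, let $\Phi:V\to\mathbb R^q$ be Lipschitz, and let $u:V\to\mathbb R$ be Lipschitz with compact support. If $\alpha$ is a smooth $k$-form on $\mathbb R^q$ and $\omega$ is a constant $(p-k-1)$-form on $\mathbb R^p$, then*
$$\int du\wedge\Phi^\#\alpha\wedge\omega=-\int u\,\Phi^\#(d\alpha)\wedge\omega .$$

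*Proof.* For smooth data this is Stokes' formula. Mollifications of $u$ and $\Phi$ converge locally uniformly, and their derivatives converge boundedly almost everywhere. Dominated convergence gives the general case. □

## 2 Optimality Conditions Based on Minors

We begin with the class of set-valued maps to be considered.

**Definition 2.1.** A *Lipschitz chart* of $F$ at $(\bar x,\bar y)$ is a Lipschitz map $\Phi=(P,Q):V\to\operatorname{Gr}F$, defined on an open set $V\subset\mathbb R^p$, together with a point $\bar w\in V$ such that $\Phi(\bar w)=(\bar x,\bar y)$. We require that $\Phi$ map every neighborhood of $\bar w$ onto a neighborhood of $(\bar x,\bar y)$ in $\operatorname{Gr}F$.

The graph is then locally closed, since it contains a compact relative neighborhood of $(\bar x,\bar y)$. A Lipschitz map $f$ has the chart $x\mapsto(x,f(x))$. If $T$ is maximal monotone with resolvent $R=(I+T)^{-1}$, then $f+T$ has the chart
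$$w\mapsto(Rw,\ f(Rw)+w-Rw).$$
Thus variational inequalities over arbitrary closed convex sets are covered.

**Definition 2.2.** The *exterior normal cone* $N^\wedge(\Phi,\bar w)$ is the set of all $\nu\in X\times Y$ for which some probability measure $\mu$ on $\partial_B\Phi(\bar w)$ satisfies
$$\int A^T\nu\wedge A^T\eta_1\wedge\dots\wedge A^T\eta_k\,d\mu(A)=0\quad\text{for all }k\ge0\text{ and }\eta_i\in X\times Y.\tag{2.1}$$

This is a finite system of equations on minors of order $k+1$. By Carathéodory's theorem, $\mu$ may be taken finitely supported.

For the chart $(\mathrm{id},f)$, multilinearity shows that $(x^*,-y^*)\in N^\wedge$ if and only if some probability measure $\mu$ on $\partial_Bf(\bar x)$ satisfies
$$\int(A^Ty^*-x^*)\wedge A^T\eta_1\wedge\dots\wedge A^T\eta_k\,d\mu(A)=0\quad\text{for all }k\ge0\text{ and }\eta_i\in Y.\tag{2.2}$$
The equation with $k=0$ is Clarke's: $x^*=A^Ty^*$ for some $A$ in the generalized Jacobian.

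**Theorem 2.3.** *If $\Phi$ is a Lipschitz chart of $F$ at $(\bar x,\bar y)$, then*
$$N(\operatorname{Gr}F,(\bar x,\bar y))\subset N^\wedge(\Phi,\bar w).$$
*In particular, for a Lipschitz map $f$, every $x^*\in D^*f(\bar x)(y^*)$ satisfies (2.2) for some $\mu$.*

*Proof.* Let $\nu$ be a limiting normal. Choose $z_j\to(\bar x,\bar y)$ in $\operatorname{Gr}F$ and $\nu_j\in\widehat N(\operatorname{Gr}F,z_j)$ with $\nu_j\to\nu$. By Definition 2.1, for large $j$ we can write $z_j=\Phi(w_j)$ with $w_j\to\bar w$. Since $\Phi$ is Lipschitz, there is $r_j\in(0,1/j)$ such that
$$\psi_j(w):=\tfrac1j\|w-w_j\|-\langle\nu_j,\Phi(w)-z_j\rangle\ge\tfrac1{2j}\|w-w_j\|\quad\text{on }B(w_j,r_j)\subset V.$$

Put $u_j=\max\{0,\,r_j/(4j)-\psi_j\}$ on this ball and $u_j=0$ elsewhere. This function is Lipschitz and vanishes outside $B(w_j,r_j/2)$. The set $U_j=\{u_j>0\}$ is open and contains $w_j$. Almost everywhere, $du_j=0$ outside $U_j$ and $\|du_j-D\Phi^T\nu_j\|\le1/j$ on $U_j$.

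Apply Lemma 1.2 with the constant form $\alpha=\eta_1\wedge\dots\wedge\eta_k$. Since $\omega$ is arbitrary, we obtain
$$\int_{U_j}du_j\wedge D\Phi^T\eta_1\wedge\dots\wedge D\Phi^T\eta_k\,dw=0 .$$
For $k\ge p$ this identity is trivial.

Let $\mu_j$ be the image under $D\Phi$ of normalized Lebesgue measure on $U_j$, and let $\ell$ be a Lipschitz constant of $\Phi$. Then
$$\Big\|\int A^T\nu_j\wedge A^T\eta_1\wedge\dots\wedge A^T\eta_k\,d\mu_j(A)\Big\|\le\frac{\ell^k}{j}\prod_{i=1}^k\|\eta_i\|.$$
The measures $\mu_j$ do not depend on $k$ or on the $\eta_i$, and they are supported in a fixed compact set. A subsequence therefore converges weakly to a probability measure $\mu$. Since the sets $U_j$ shrink to $\bar w$, the measure $\mu$ is supported in $\partial_B\Phi(\bar w)$. Passing to the limit gives (2.1). □

The next result says that these are all the continuous moment equations that can be appended to Clarke's.

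**Theorem 2.4.** *Let $y^*\in Y\setminus\{0\}$ and let $W:\mathbb R^{m\times n}\to\mathbb R$ be continuous. The following are equivalent.*

(i) *Whenever $f:X\to Y$ is Lipschitz and $0\in D^*f(\bar x)(y^*)$, some probability measure $\mu$ on $\partial_Bf(\bar x)$ satisfies both $\int A^Ty^*\,d\mu=0$ and $\int W\,d\mu=0$.*

(ii) *$W$ is a linear combination of coordinates of maps $A\mapsto A^Ty^*\wedge A^T\eta_1\wedge\dots\wedge A^T\eta_k$, with $k\ge0$ and $\eta_i\in Y$.*

*Proof.* Theorem 2.3 shows that (ii) implies (i).

Assume (i). After a linear change of coordinates in $Y$, we may suppose that $y^*$ is the first coordinate. Write matrices as $(p;M)$, where $p$ is the first row. Fix $M$ and $b\in\mathbb R^{m-1}$, and put
$$\lambda(p)=W(p;M+b\otimes p).$$

Let $p_0,\dots,p_k$ be affinely independent, and suppose that $\sum t_ip_i=0$ for some $t_i>0$ with $\sum t_i=1$. Consider
$$\varphi(x)=\max_i\langle p_i,x\rangle,\qquad f(x)=(\varphi(x),\,Mx+\varphi(x)b).$$
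Since $\varphi\ge0=\varphi(0)$, we have $0\in D^*f(0)(y^*)$. Every element of $\partial_Bf(0)$ is one of the matrices $(p_i;M+b\otimes p_i)$. By affine independence, the first equation in (i) forces their weights to be the $t_i$. Hence
$$\sum_it_i\lambda(p_i)=0 .$$

The single point $0$ gives $\lambda(0)=0$. The pairs $p,-sp$, with $p\ne0$ and $s>0$, give $\lambda(-sp)=-s\lambda(p)$, so $\lambda$ is homogeneous for all real scalars. The triples $p,p',-p-p'$, with $p,p'$ linearly independent, give additivity. Thus $\lambda$ is linear.

Taking $b=0$, we see that $W$ is linear in the first row. For arbitrary $b$ and $s\ne0$, it follows that
$$W(p;M+b\otimes p)=s^{-1}W(sp;M+sb\otimes p)=W(p;M+sb\otimes p).$$
Letting $s\to0$ yields $W(p;M+b\otimes p)=W(p;M)$. Consequently, for $\beta\ne0$ and $v\in X$,
$$W(p+t\beta v;\,M+tb\otimes v)=W(p+t\beta v;\,M-\beta^{-1}b\otimes p),$$
which is affine in $t$. By continuity, the left-hand side is also affine in $t$ when $\beta=0$.

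So $W$ is affine along every line of rank-one direction. Such a function is a constant plus a linear combination of minors [6, Theorem 5.20]. The terms not involving the first row add up to $W(0;M)=0$, which proves (ii). □

We now derive optimality conditions. The choice $G_j=\{0\}$ and constant sequences below covers a minimum of $F$ itself.

**Theorem 2.5.** *Let $\Phi$ be a Lipschitz chart of $F$ at $(\bar x,\bar y)$, and let $\Omega\ni\bar x$ be closed, with $N(\Omega,\bar x)\cap L^+=\{0\}$. Suppose that:*

(i) *$(x_j,y_j)\in\operatorname{Gr}F$ and $(x_j,y_j)\to(\bar x,\bar y)$;*

(ii) *around $(x_j,v_j)\in\operatorname{Gr}G_j$, the map $G_j:X\rightrightarrows Y$ has closed graph and is Lipschitz-like with modulus $\beta_j$, where $\beta_j\to0$;*

(iii) *$(x_j,y_j+v_j)$ is a local directional Pareto minimum of $F+G_j$ on $\Omega$.*

*Then there are $x^*\in L^+-N(\Omega,\bar x)$ and $y^*\in K^+$, not both zero, with $(x^*,-y^*)\in N^\wedge(\Phi,\bar w)$. If $F=f$ is Lipschitz and $\Phi=(\mathrm{id},f)$, then $y^*\ne0$ and (2.2) holds.*

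*Proof.* Fix $u\in K\setminus(-K)$ and a large $j$. In the space of triples $(x,y,v)$, consider the four sets
$$\{y\in F(x)\},\quad\{v\in G_j(x)\},\quad\{x\in\Omega\},\quad\{x\in x_j+C,\ y+v\in y_j+v_j-K\}.$$
They all contain $(x_j,y_j,v_j)$. Translate the last one by $(0,-tu,0)$, with $t>0$. A common point with $x$ near $x_j$ would satisfy $y+v-y_j-v_j\in-tu-K$. By (1.1) this vector would belong to $K$, and then $-u\in K$, which is false.

By (A), there are $l_j\in L^+$, $n_j\in N(\Omega,x_j)$, $y_j^*\in K^+$ and $a_j\in D^*G_j(x_j,v_j)(y_j^*)$, not all zero, such that
$$(l_j-n_j-a_j,\,-y_j^*)\in N(\operatorname{Gr}F,(x_j,y_j)).$$
By (B), $\|a_j\|\le\beta_j\|y_j^*\|$. We may therefore normalize $(l_j,n_j,y_j^*)$ and assume that it converges to a unit vector $(l,n_0,y^*)$.

Limiting normal cones have closed graph. Hence $n_0\in N(\Omega,\bar x)$ and $x^*:=l-n_0\in D^*F(\bar x,\bar y)(y^*)$. If $x^*$ and $y^*$ both vanished, then $l=n_0$ would be a nonzero element of $N(\Omega,\bar x)\cap L^+$. Theorem 2.3 now gives the first assertion. In the single-valued case, $y^*=0$ would force $x^*=0$ by (2.2) with $k=0$. □

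For openness we need a standard consequence of (B).

**Lemma 2.6.** *Suppose that $\operatorname{Gr}F$ is closed around $\bar z=(\bar x,\bar y)$ and that $\bar z$ is not critical. Then there is $\gamma>0$ such that, for all $z\in\operatorname{Gr}F$ near $\bar z$ and all small $e\in X\times Y$, there are $z'\in\operatorname{Gr}F$ and $e'\in C\times(-K)$ with*
$$z'=z+e+e',\qquad\|z'-z\|+\|e'\|\le\gamma\|e\|.$$

*Proof.* Define $S(z,e')=\{z-e'\}$ on $\operatorname{Gr}F\times(C\times(-K))$, with empty values elsewhere. At the point $((\bar z,0),\bar z)$, the relation $0\in D^*S(\nu)$ means that $-\nu\in N(\operatorname{Gr}F,\bar z)$ and $\nu\in(-L^+)\times K^+$. By hypothesis this forces $\nu=0$. So $S$ is metrically regular, and we apply this at $(z,0)$ with target $z+e$. □

**Corollary 2.7.** (i) *Let $\Phi$ be a Lipschitz chart of $F$ at $(\bar x,\bar y)$. Suppose that no nonzero $(x^*,y^*)\in L^+\times K^+$ satisfies $(x^*,-y^*)\in N^\wedge(\Phi,\bar w)$. Then there are $\alpha,\varepsilon>0$ such that*
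$$B(y,\alpha\rho)\subset F(B(x,\rho)\cap(x+C))+K\cap B(0,\rho)$$
*for all $(x,y)\in\operatorname{Gr}F$ near $(\bar x,\bar y)$ and all $\rho\in(0,\varepsilon)$.*

(ii) *A Lipschitz map $f$ is linearly open around $\bar x$ with every positive rate smaller than*
$$\inf\{\|x^*\|\mid\text{(2.2) holds for some }\mu\text{ and some }y^*\text{ with }\|y^*\|=1\}.$$

*Proof.* For (i), the point is not critical by Theorem 2.3. Apply Lemma 2.6 with $e=(0,v)$ and take $\alpha=1/\gamma$. For (ii), combine Theorem 2.3 with (B). □

The property in (i) is the directional openness of [17, Definition 3.2], with $M=S_Y$. The next example shows the role of the intermediate minors.

**Example 2.8.** Define $h:\mathbb C^2\to\mathbb C\times\mathbb R=\mathbb R^3$ by
$$h(z)=\frac{(2z_1z_2,\ |z_1|^2-|z_2|^2)}{\|z\|},\qquad h(0)=0 .$$
This is the cone over a Hopf map. It is Lipschitz and even, and $\|h(z)\|=\|z\|$.

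The set $\partial_Bh(0)=\{Dh(z)\mid\|z\|=1\}$ is symmetric. For $x^*=0$ and any $y^*$, the measure $\frac12(\delta_A+\delta_{-A})$ satisfies (2.2) with $k=0$ and $k=2$. So Clarke's equation and the maximal minors, even taken together, exclude no multiplier.

Now use $k=1$. Put $g=h_1+ih_2$. On the unit sphere,
$$\partial g/\partial z_1=z_2(2-|z_1|^2),\qquad\partial g/\partial\bar z_1=-z_1^2z_2 .$$
The real Jacobian determinant of $g$ in the variable $z_1$ is therefore $4|z_2|^4$. Likewise, in $z_2$ it is $4|z_1|^4$. Let $\xi$ be the sum of the unit 2-vectors of the two complex axes. Then $|\langle p\wedge p',\xi\rangle|\le\|p\|\|p'\|$ for all $p,p'$, and
$$\langle dh_1\wedge dh_2,\xi\rangle=4(|z_1|^4+|z_2|^4)\ge2.\tag{2.3}$$
Also, $h_2(z)=\langle Sz,z\rangle/\|z\|$ for a real symmetric orthogonal matrix $S$. Hence $\|dh_2\|^2=4-3h_2^2\le4$ on the unit sphere.

For $y^*=e_1$ and $\eta_1=e_2$, equation (2.2) now gives $2\le2\|x^*\|$. Every rotation of $\mathbb R^3$ lifts through $h$ to an orthogonal map of $\mathbb R^4$, so $\|x^*\|\ge1$ for every unit $y^*$. Corollary 2.7 gives openness around $0$ with every rate below $1$. This bound is exact, since $\|h(z)\|=\|z\|$.

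**Remark 2.9.** Up to its use of Theorem 2.3, the proof of Theorem 2.5 is the usual coderivative argument, as in [3, 17]. The new condition lies between the coderivative condition and Clarke's, and like Clarke's it requires only the limiting Jacobians. The inclusion in Theorem 2.3 can be strict, because $N^\wedge$ is symmetric and $N$ need not be. We do not claim that the tests in Corollary 2.7 are necessary for openness.

## 3 Optimality Conditions Based on Coherent Orientation

In this section we keep only the maximal minors and obtain a much stronger form of openness.

**Definition 3.1.** A Lipschitz map $H$ from an open subset of $\mathbb R^p$ to $\mathbb R^q$, where $1\le q\le p$, is *coherently oriented* at $\bar w$ if $0$ is not in the convex hull of the vectors of $q\times q$ minors of the matrices in $\partial_BH(\bar w)$.

For $p=q$ this says that all limiting determinants have the same strict sign. When $\partial_BH(\bar w)$ is finite, it can be checked by linear programming.

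Put $d=p-q$. By separation, coherent orientation gives a constant $d$-form $\omega$ of norm one and a number $c>0$ such that, near $\bar w$,
$$dH_1\wedge\dots\wedge dH_q\wedge\omega=J\,dw,\qquad J\ge c\ \text{ almost everywhere}.\tag{3.1}$$

**Theorem 3.2.** *There is $\kappa>0$, depending only on $p,q,\ell,c$, with the following property. Let $H:B(w_0,r)\to\mathbb R^q$ be $\ell$-Lipschitz and satisfy (3.1), and put $y_0=H(w_0)$. Then:*

(i) *there is a closed $q$-dimensional disc $D\subset B(w_0,r)$, parallel to a coordinate $q$-plane, such that $\|H-y_0\|>\kappa r$ on its relative boundary and the Brouwer degree $\deg(H,D,y_0)$ is nonzero;*

(ii) *if $G:B(w_0,r)\rightrightarrows\operatorname{cl}B(0,\kappa r)$ is upper semicontinuous with nonempty compact convex values, then $y_0\in H(w)+G(w)$ for some $w\in B(w_0,r)$;*

(iii) *$\kappa r^d\le\mathcal H^d\big(H^{-1}(y_0)\cap B(w_0,r/2)\big)\le\kappa^{-1}r^d$.*

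*Proof.* By translation and scaling, we assume that $w_0=0$, $y_0=0$ and $r=1$. All constants $c_i,C_i$ below are positive and depend only on $p,q,\ell,c$.

*Step 1: two monotone quantities.* Fix a smooth probability density $\rho$ on $\mathbb R^q$, supported in the unit ball and positive on $\operatorname{cl}B(0,1/2)$. Put
$$\rho_s(y)=s^{-q}\rho(y/s),\qquad\Theta_s=H^\#(\rho_s\,dy),\qquad\lambda_s=\rho_s(H)J\,dw .$$
Since $\partial_s\rho_s=-\operatorname{div}(\rho_s\,y/s)$, we have $\partial_s(\rho_s\,dy)=-d\alpha_s$ for a smooth $(q-1)$-form $\alpha_s$ whose coefficients are bounded in absolute value by $\rho_s$.

For a smooth family of cutoff functions $\chi_s$, Lemma 1.2 gives
$$\frac d{ds}\int\chi_s\,d\lambda_s=\int\partial_s\chi_s\,d\lambda_s+\int d\chi_s\wedge H^\#\alpha_s\wedge\omega .\tag{3.2}$$
Because $J\ge c$, the last term is at most $\sigma\int\|\nabla\chi_s\|\,d\lambda_s$ in absolute value, for some constant $\sigma=\sigma(p,q,\ell,c)\ge1$.

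Fix a smooth nonincreasing function $\theta$, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1/8,\infty)$. For $0\le s\le s_0:=1/(8\sigma)$, let
$$\chi_s^+(w)=\theta(\|w\|-\tfrac12-\sigma s),\qquad\chi_s^-(w)=\theta(\|w\|-\tfrac14+\sigma s),\qquad\chi=\chi_0^- .$$
These functions are smooth, are supported in $\operatorname{cl}B(0,3/4)$, and satisfy $\partial_s\chi_s^\pm=\pm\sigma\|\nabla\chi_s^\pm\|$. By (3.2), on $(0,s_0]$ the integral $\int\chi_s^+d\lambda_s$ is nondecreasing and the integral $\int\chi_s^-d\lambda_s$ is nonincreasing.

At $s=s_0$, the first integral is bounded above by a constant. The second is bounded below by a positive constant, because $\chi_{s_0}^-=1$ and $\|H\|\le s_0/2$ on the ball of radius $\min\{1/8,s_0/(2\ell)\}$ about $0$. Since $\chi\ge\chi_s^-$, we conclude that
$$\lambda_s(B(0,\tfrac12))\le C_0,\qquad\int\chi\,d\lambda_s\ge c_0\qquad(0<s\le s_0).\tag{3.3}$$
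The first inequality, used with $4s$ in place of $s$, implies
$$\big|\{w\in B(0,\tfrac12)\mid\|H(w)\|\le2s\}\big|\le C_1s^q\qquad(0<s\le s_0/4).\tag{3.4}$$

*Step 2: choice of a slice.* Fix $s\le\min\{s_0/4,\ell/8\}$. Expand $\omega$ in coordinate forms. By (3.3), there is a set $I$ of $d$ indices with $|\int\chi\,\Theta_s\wedge dw_I|\ge c_1$. Write $w=(a,b)\in\mathbb R^d\times\mathbb R^q$, where $a$ consists of the coordinates in $I$. For $\|a\|<1$, define
$$v(a)=\int\chi\,\rho_s(H)\det D_bH\,db,\qquad\tau(a)=\big|\{b\mid\|(a,b)\|<\tfrac12,\ \|H(a,b)\|\le2s\}\big|,$$
and extend both functions by zero. Then $|\int v\,da|\ge c_1$. We claim that some $a$ satisfies
$$|v(a)|\ge c_2,\qquad\tau(a)\le C_2s^q.\tag{3.5}$$

For $d=0$ this is immediate. Let $d\ge1$, let $\zeta\in C_c^\infty(\mathbb R^d)$, and let $\omega_i$ be the wedge product of all $da_k$ with $k\ne i$. Apply Lemma 1.2 with $u=\zeta(a)\chi$ and the closed form $\rho_s\,dy$. Together with (3.4), it gives
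$$\Big|\int v\,\partial_i\zeta\,da\Big|=\Big|\int\zeta\,d\chi\wedge\Theta_s\wedge\omega_i\Big|\le C_3\sup|\zeta| .$$
Thus the compactly supported function $v$ has total variation bounded independently of $s$.

The Sobolev inequality for functions of bounded variation [11, Section 5.6] bounds $v$ in $L^{d/(d-1)}$, read as $L^\infty$ when $d=1$. By Hölder's inequality, $\int_E|v|\le C_4|E|^{1/d}$ for every measurable set $E$.

For $E=\{\tau>C_2s^q\}$, estimate (3.4) gives $|E|\le C_1/C_2$. Choose $C_2$ so large that $C_4(C_1/C_2)^{1/d}\le c_1/2$. Then the integral of $|v|$ outside $E$ is at least $c_1/2$. Since $v$ is supported in the unit ball, (3.5) follows.

*Step 3: a nonzero degree.* Fix $a$ as in (3.5), and let
$$T=\{b\mid\|(a,b)\|\le\tfrac38,\ \|H(a,b)\|\le s\}.$$
Take a maximal $(s/\ell)$-separated subset of $T$. The open balls of radius $s/(2\ell)$ about its points are disjoint and lie in the set measured by $\tau(a)$. So there are at most $C_5$ such points, and the balls of radius $s/\ell$ about them cover $T$. Hence the set $\mathcal R=\{\|(a,b)\|\mid b\in T\}$ has length at most $2C_5s/\ell$.

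For $t\in[1/4,3/8]$, put
$$D_t=\{b\mid\|(a,b)\|<t\},\qquad\delta(t)=\int_{D_t}\rho_s(H)\det D_bH\,db .$$
By (3.5), $|\delta(t)|\le C_6$. By Fubini's theorem,
$$v(a)=-\int_{1/4}^{3/8}\theta'(t-\tfrac14)\,\delta(t)\,dt .$$

If $t\notin\mathcal R$ and $D_t\ne\emptyset$, then $\|H(a,\cdot)\|>s$ on $\partial D_t$. In that case $\delta(t)=\deg(H(a,\cdot),D_t,0)$, by the integral formula for the degree [12], which extends to Lipschitz maps by mollification. If all these degrees vanished, only radii in $\mathcal R$ would contribute to $v(a)$, and we would have $c_2\le|v(a)|\le C_7s$.

None of the constants depends on $s$, so we may fix $s<c_2/C_7$ from the start of Step 2. This proves (i) with $\kappa=s$.

*Step 4: proof of (ii).* By the approximate selection theorem [1, Section 1.12], there are continuous maps $g_k:D\to\operatorname{cl}B(0,\kappa)$ whose graphs lie within distance $1/k$ of the graph of $G|_D$. By (i) and homotopy invariance, $H+g_k$ has a zero in $D$. The graph of $G|_D$ is compact, so any cluster point $w$ of these zeros satisfies $0\in H(w)+G(w)$.

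*Step 5: proof of (iii).* Let $Z=H^{-1}(0)\cap B(0,1/2)$. By (3.3), along some sequence $s\to0$ the measures $\lambda_s$ converge weakly$^*$ on $B(0,1/2)$ to a measure $\lambda$. This measure is concentrated on $Z$, and $c_0\le\lambda(Z)\le C_0$.

For $z\in Z$ and $B(z,t)\subset B(0,1/2)$, apply (3.3) to the rescaled map $w\mapsto H(z+tw)/t$ and pass to the limit. We obtain
$$\lambda(B(z,t/2))\le C_0t^d,\qquad\lambda(\operatorname{cl}B(z,3t/8))\ge c_0t^d .$$
Thus the upper $d$-dimensional density of $\lambda$ lies between two positive constants at every point of $Z$. By the density comparison theorem [16, Theorem 6.9], $\mathcal H^d(Z)$ and $\lambda(Z)$ are comparable, with constants depending only on $p,q,\ell,c$. Decreasing $\kappa$ if necessary completes the proof. □

The hypothesis of Theorem 3.2 does not reduce to the square case by restriction to the translates of a subspace.

**Example 3.3.** By (2.3), the map $g(z)=2z_1z_2/\|z\|$ from $\mathbb R^4$ to $\mathbb R^2$ is coherently oriented at $0$. Its Clarke Jacobian contains the zero matrix, and its zero set, a union of two planes, is not a manifold.

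Suppose that $Dg(z)|_E$ were invertible for some real plane $E$ and all $z\ne0$. Since $Dg(z)z=g(z)$, the map $g$ would have no zero on $E\setminus\{0\}$. For $v\notin E$, the map $g(v+\cdot)|_E$ would then be a proper local diffeomorphism between planes, hence of degree $\pm1$. But it stays at bounded distance from the even map $g|_E$, whose degree is even. So no such plane exists.

We return to limits of minima, now with approximations that need only be uniformly close.

**Definition 3.4.** Let $\Phi:V\to\operatorname{Gr}F$ be a Lipschitz chart. The maps $F_j:X\rightrightarrows Y$ *approximate $F$ uniformly along $\Phi$* if there are upper semicontinuous maps $\Phi_j:V\rightrightarrows X\times Y$, with nonempty compact convex values contained in $\operatorname{Gr}F_j$, such that
$$\varepsilon_j:=\sup\{\|z-\Phi(w)\|\mid w\in V,\ z\in\Phi_j(w)\}\to0 .$$

This covers three standard situations:

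- continuous maps converging uniformly to a Lipschitz map, such as its mollifications;
- sums $F+G_j$, where the $G_j$ are upper semicontinuous with nonempty compact convex values and tend uniformly to $\{0\}$;
- the maps $f+T_j$, where the resolvents of the maximal monotone operators $T_j$ converge uniformly on $V$ to the resolvent of $T$.

Let $\pi$ be the orthogonal projection of $Y$ onto $(\operatorname{span}K)^\perp$.

**Theorem 3.5.** *Suppose that $\operatorname{int}C\ne\emptyset$, and let $\Phi=(P,Q)$ be a Lipschitz chart of $F$ at $(\bar x,\bar y)$. Assume that:*

(i) *either $\operatorname{int}K\ne\emptyset$, or $H:=\pi\circ Q$ is coherently oriented at $\bar w$;*

(ii) *the maps $F_j$ approximate $F$ uniformly along $\Phi$;*

(iii) *$(x_j,y_j)\in\operatorname{Gr}F_j$, $(x_j,y_j)\to(\bar x,\bar y)$, and each $(x_j,y_j)$ satisfies (1.1) for $F_j$, with $\Omega=X$ and with one open neighborhood $U$ of $\bar x$ independent of $j$.*

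*Then $(\bar x,\bar y)$ is critical for $F$. In particular, $(x^*,-y^*)\in N^\wedge(\Phi,\bar w)$ for some nonzero $(x^*,y^*)\in L^+\times K^+$.*

*Proof.* Suppose that the point is not critical. Apply Lemma 2.6 at $(\bar x,\bar y)$ with a small $e\in\operatorname{int}C\times(-\operatorname{ri}K)$. We obtain points $(x',y')\in\operatorname{Gr}F$, arbitrarily close to $(\bar x,\bar y)$, such that
$$x'-\bar x\in\operatorname{int}C,\qquad y'-\bar y\in-\operatorname{ri}K .$$
By Definition 2.1, we can fix such a point $(x',y')=\Phi(w')$ with $x'\in U$ and, if $\operatorname{int}K=\emptyset$, with (3.1) valid near $w'$. Notice that $H(w')=\pi\bar y$.

Choose $\delta>0$ such that
$$B(x',\delta)\subset U,\qquad B(x'-\bar x,2\delta)\subset C,\qquad B(y'-\bar y,2\delta)\cap\operatorname{span}K\subset-\operatorname{ri}K .$$
We claim that, for all large $j$, there is $(x'',y'')\in\operatorname{Gr}F_j$ with
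$$\|(x'',y'')-(x',y')\|<\delta,\qquad\pi y''=\pi y_j.\tag{3.6}$$

If $\operatorname{int}K\ne\emptyset$, then $\pi=0$ and any point of $\Phi_j(w')$ will do. Otherwise, choose $r>0$ such that, on $B(w',r)\subset V$, condition (3.1) holds and $\|\Phi-\Phi(w')\|<\delta/2$. Define
$$G(w)=\{\pi y\mid(x,y)\in\Phi_j(w)\}-H(w)+\pi(\bar y-y_j).$$
This map is upper semicontinuous with nonempty compact convex values. These values are bounded by $\varepsilon_j+\|\bar y-y_j\|$, which is at most $\kappa r$ for large $j$.

Theorem 3.2(ii) gives $w''\in B(w',r)$ with $\pi\bar y\in H(w'')+G(w'')$. In other words, some $(x'',y'')\in\Phi_j(w'')$ satisfies $\pi y''=\pi y_j$. Once $\varepsilon_j<\delta/2$, this proves (3.6).

Now take $j$ so large that also $\|(x_j,y_j)-(\bar x,\bar y)\|<\delta$. By the choice of $\delta$, we have $x''\in U\cap(x_j+C)$ and $y''-y_j\in-\operatorname{ri}K$. Minimality gives $y''-y_j\in K$. Hence $0\in K+\operatorname{ri}K=\operatorname{ri}K$, so $K$ is a subspace, a contradiction.

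The last assertion follows from Theorem 2.3. □

One might expect metric regularity of $H$ to be enough in (i). It is not, even when $F$ is single-valued and the minima are global.

**Example 3.6.** With $h$ as in Example 2.8, define
$$g_0(\zeta)=\zeta^2/|\zeta|\quad(\zeta\in\mathbb C\setminus\{0\}),\qquad g_0(0)=0,\qquad H=h\times g_0:\mathbb R^6\to\mathbb R^5 .$$
Let $f(w,t)=(H(w),t)$ on $X=\mathbb R^7$, let $K=\{0\}\times[0,\infty)\subset\mathbb R^6$, and let $L=S_X$. Then $L^+=\{0\}$.

Suppose that (2.2) holds at the origin with $x^*=0$ and $y^*=(a,b,\tau)\in\mathbb R^3\times\mathbb C\times\mathbb R$. The limiting Jacobians of $f$ are block diagonal, so the equations can be restricted to each block.

- The equation with $k=0$ gives $\tau=0$.
- The equations with $k=1$ on the first block give $a=0$, by Example 2.8.
- The equation with $k=1$ and $\eta_1=(0,ib,0)$ on the second block gives $2|b|^2=0$, since $\det Dg_0=2$.

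Thus $y^*=0$. So the origin is not critical, and $f$ and $H$ are metrically regular there.

The map $H$ preserves norms and factors as $(h\times\mathrm{id})\circ(\mathrm{id}\times g_0)$. On unit spheres, it is therefore a map $S^5\to S^4$ precomposed with a map $S^5\to S^5$ of degree two. Since $\pi_5(S^4)=\mathbb Z/2$, the restriction $H|_{S^5}$ is null-homotopic. Hence there is a continuous map $\widetilde H$ that equals $H$ outside the unit ball and has norm one inside it. Put
$$f_j(w,t)=\Big(\min\{1,\,j\|(w,t)\|\}\;j^{-1}\widetilde H(jw),\ t\Big).$$
Then $f_j$ is continuous and $\sup\|f_j-f\|\le2/j$. The first block of $f_j$ vanishes only at the origin, so $f_j(w,t)\in-K$ only for $(w,t)=0$. The origin is therefore a global Pareto minimum of every $f_j$, although it is not critical for $f$.

**Remark 3.7.** Compared with [17, Theorem 3.9], Theorem 3.5 needs neither Aubin continuity of the perturbations nor sum-stability. In exchange, it requires a Lipschitz chart, a solid cone of directions, condition (i) and a common neighborhood. The last requirement cannot be dropped, since uniformly small perturbations can create a local minimum at any point of a continuous objective. Example 3.6 also separates the two sections: a map can pass the full test of Corollary 2.7 and still lose solvability under arbitrarily small continuous perturbations.
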